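# LIMITS OF GENERALIZATION OF FEDAVG UNDER CONSTRAINED POLYAK-ŁOJASIEWICZ CONDITIONS: A SPHERE-PACKING ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what a constrained Polyak-Łojasiewicz (PL) inequality for the observed training loss implies about test performance. There are $K$ clients with $n$ independent examples each, and the loss is nonnegative and $l$-samplewise smooth. Let $\alpha_g$ be the PL constant of the training loss on a ball fixed in advance, and put $r_g=nK\alpha_g/(2l)$.

For identically distributed clients and any integer $s\ge0$, the probability that $r_g>s$ while some interpolant in the ball misfits an $\epsilon$ fraction of the population is at most
$$\Big(\sum_{j=0}^s (nK\epsilon)^j/j!\Big)^{-1}.$$
For $\epsilon<1/(s+1)$, FedAvg attains this bound within a factor $e^2$ on a least-squares problem, and no learner does better by more than a further factor $2$. Thus $r_g\ge1$ gives no nontrivial high-probability guarantee. In contrast, $r_g>\lceil\log(2/\delta)\rceil$ certifies misfit probability $\log(2/\delta)/(nK)$ at confidence $1-\delta$, with no complexity term.

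For heterogeneous clients the bound holds with $\lfloor s/2\rfloor$ in place of $s$, and BCH codes show that this halving is necessary when $n=1$. The analogous PL conditions at every client restore the full exponent.

## 1 INTRODUCTION

In federated learning, $K$ clients with $n$ examples each fit one model without pooling their data, most often by FedAvg (McMahan et al., 2017). Anonymous (n.d.) propose to control its training error and its test error through a single object: a ball around the initialization on which the local and global losses satisfy constrained PL inequalities, in the spirit of Chatterjee (2022). The inequalities serve to drive the training loss to zero inside the ball. The Rademacher complexity of the ball then serves to claim a generalization error of $\mathcal O(1/\sqrt n+1/\sqrt{nK})$ for a single hidden layer neural network (NN). To find how far such conditions can be taken:

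➤ We prove a **generalization bound from the observed PL constants alone**. It covers all interpolants in the ball at once.

➤ We construct **matching lower bounds** for identically distributed clients, and for heterogeneous clients with one example each.

**Generalization under PL conditions.** Charles & Papailiopoulos (2018) and Lei & Ying (2021) obtain stability bounds from gradient dominance of the empirical risk. Foster et al. (2018) and Zhu et al. (2024) obtain high-probability bounds from gradient dominance of the population risk. In these works the PL inequality is a standing assumption on the learning problem. A constrained PL inequality, however, is verified for one training set. It may hold by luck, because the examples that would break it were not drawn.

**Q1:** *What test error is certified by the PL constant of the sample actually observed?*

**Heterogeneous clients.** The rate of Anonymous (n.d.) does not depend on heterogeneity, and its leading term does not improve with $K$. Their local and global conditions both enter through the optimization analysis.

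**Q2:** *Does the guarantee scale with $n$ or with $nK$? Does heterogeneity weaken it, and do the local conditions have statistical content?*

**Contributions.** Throughout, the loss is nonnegative and samplewise smooth, and the ball is chosen before the data are drawn. A certificate fails when its condition holds and its conclusion does not.

➤ **Answer to Q1:** For identically distributed clients, the event $r_g>s\ge1$ certifies, with failure probability $\delta\le e^{-2}$, a misfit probability of exact order
$$\min\Big\{1,\frac{j\,\delta^{-1/j}}{nK}\Big\},\qquad j=\min\{s,\lceil\log(1/\delta)\rceil\}$$
(Theorem 3.2 and Corollary 4.4). The lower bound applies to every learner (Theorem 4.3). For fixed $s$ it also governs the test loss of small-step, full-batch FedAvg on a bounded nonconvex problem (Theorem 4.6).

➤ **Answer to Q2:** The guarantee scales with $nK$. With heterogeneous clients, the global condition yields the exponent $\lfloor s/2\rfloor$ and the local conditions yield $s$ (Theorem 3.2). The halving is unavoidable for $n=1$, and heterogeneity also has a polynomial cost for $n=2$, $s=1$ (Corollary 4.5).

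## 2 FEDAVG: SETTING AND ASSUMPTIONS

Client $k$ draws $n$ examples from $\mathcal D_k$. All $N=nK$ examples are independent, and together they form the sample $S$. The loss $\ell(\mathbf w;z)\ge0$ is measurable in $z$ and continuously differentiable in $\mathbf w$. Let $\Phi_{S,k}$ be the average loss over the examples of client $k$, and put
$$\Phi_S=\frac1K\sum_k\Phi_{S,k},\qquad \Phi(\mathbf w)=\frac1K\sum_k\mathbb E_{z\sim\mathcal D_k}\ell(\mathbf w;z).$$

FedAvg starts at $\mathbf w^0$. In each round every client takes $T$ gradient steps of size $\eta$ on its own data, and the server averages the results. The closed ball $\mathbb B=\mathbb B[\mathbf w^0,\rho]$ does not depend on $S$. A random initialization is handled by conditioning on it.

**Assumption 2.1** (Samplewise smoothness). *Every example $z$ in $S$ satisfies $\|\nabla\ell(\mathbf w;z)\|^2\le2l\,\ell(\mathbf w;z)$ on $\mathbb B$. The constant $l>0$ may depend on $S$.*

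**Definition 2.2.** *Let $\alpha_g$ be the infimum of $\|\nabla\Phi_S\|^2/\Phi_S$ over the points of $\mathbb B$ where $\Phi_S>0$, with $\inf\emptyset=\infty$. Define $\alpha_k$ from $\Phi_{S,k}$ in the same way. The global and local **redundancies** are*
$$r_g=\frac{N\alpha_g}{2l},\qquad r_{\rm loc}=\min_k\frac{n\alpha_k}{2l}.$$

Assumption 2.4 of Anonymous (n.d.) requires, for all $k$ and some $\zeta\in(0,1)$,
$$32\,\Phi_{S,k}(\mathbf w^0)<\rho^2\alpha_k,\qquad \sqrt{128\,e\,lK\,\Phi_S(\mathbf w^0)}<(1-\zeta)\rho\,\alpha_g. \tag{1}$$
Since $\alpha_g\le2l$ whenever it is finite, (1) implies Chatterjee's condition
$$4\Phi_S(\mathbf w^0)<\rho^2\alpha_g. \tag{2}$$

Write $Z_S=\{\mathbf w\in\mathbb B:\Phi_S(\mathbf w)=0\}$ for the set of interpolants. We need only the following routine variant of Chatterjee's convergence theorem, proved in Appendix E.

**Lemma 2.3.** *Suppose Assumption 2.1 and (2) hold, and each $\nabla\Phi_{S,k}$ is Lipschitz on $\mathbb B$. For every $T$ and all sufficiently small $\eta$, full-batch FedAvg stays in $\mathbb B$ and converges linearly to some $\mathbf w^\infty\in Z_S$. As $\eta\to0$, its iterate at round $\lfloor t/(\eta T)\rfloor$ converges to the gradient flow of $\Phi_S$ at time $t$.*

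**Definition 2.4.** *A model $\mathbf w$ **misfits** $z$ if $\ell(\mathbf w;z)>0$. For $Z\subseteq\mathbb B$, let $X(Z)$ be the set of examples misfit by at least one model in $Z$. Put*
$$\operatorname{err}(\mathbf w)=\frac1K\sum_k\mathcal D_k\{z:\ell(\mathbf w;z)>0\},\qquad p(S)=\frac1K\sum_k\mathcal D_k\big(X(Z_S)\big).$$

Let $\Lambda$ be the supremum of the loss over $\mathbb B$ and all possible examples. Then
$$\operatorname{err}(\mathbf w)\le p(S)\quad\text{and}\quad\Phi(\mathbf w)\le\Lambda\,p(S)\qquad\text{for every }\mathbf w\in Z_S. \tag{3}$$

**Remark 1.** In noiseless linear regression with one-hot inputs and a large ball, $r_g$ is the smallest multiplicity of an observed input, and $p(S)$ is the mass of the unobserved inputs. The next section extends the Good-Turing relation between these two quantities (Good, 1953) to arbitrary nonconvex models.

## 3 GENERALIZATION ANALYSIS

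The PL constant acts like the minimum distance of a code.

**Lemma 3.1.** *Under Assumption 2.1, every $\mathbf w\in\mathbb B$ misfits either no example of $S$ or at least $r_g$ of them. At each client, it misfits either no example or at least $r_{\rm loc}$ of them.*

*Proof.* Let $V$ index the misfit examples. All other examples have zero gradient at $\mathbf w$, so
$$\|\nabla\Phi_S(\mathbf w)\|^2\le\frac{|V|}{N^2}\sum_{i\in V}\|\nabla\ell(\mathbf w;z_i)\|^2\le\frac{2l|V|}{N}\,\Phi_S(\mathbf w).$$
If $V\neq\emptyset$, this gives $\alpha_g\le2l|V|/N$. The local statement is identical. ∎

For an integer $h\ge0$, let $E_h(t)=\sum_{j=0}^ht^j/j!$.

**Theorem 3.2.** *Let Assumption 2.1 hold and fix an integer $s\ge0$. Choose the event $\mathcal G$ and the integer $h$ from any row of the table.*

| | Client distributions | $\mathcal G$ | $h$ |
|---|---|---|---|
| (a) | identical | $r_g>s$ | $s$ |
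| (b) | arbitrary | $r_{\rm loc}>s$ | $s$ |
| (c) | arbitrary | $r_g>s$ | $\lfloor s/2\rfloor$ |

*Then $\mathbb E\big[\mathbf 1_{\mathcal G}\,E_h(Np(S))\big]\le1$. In particular, for every $\epsilon>0$,*
$$\mathbb P\big(\mathcal G\text{ and }p(S)\ge\epsilon\big)\le\frac1{E_h(nK\epsilon)}. \tag{4}$$

**Essence of the Proof of Theorem 3.2:** By Lemma 3.1, the set $Z_S$ can still be recovered after $s$ arbitrary examples are inserted into $S$, or after $\lfloor s/2\rfloor$ examples are replaced. The foreign examples that lie in $X(Z_S)$ can then be located. Different locations therefore give disjoint events, whose probabilities sum to at most one. Identically distributed data allow insertions, while for heterogeneous data we use replacements. Appendix B gives the details. □

**Corollary 3.3.** *In any row of Theorem 3.2, suppose $h\ge\log(2/\delta)$. With probability at least $1-\delta$, either $\mathcal G$ fails or every $\mathbf w\in Z_S$ satisfies*
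$$\operatorname{err}(\mathbf w)\le\frac{\log(2/\delta)}{nK},\qquad\Phi(\mathbf w)\le\frac{\Lambda\log(2/\delta)}{nK}.$$
*This includes the FedAvg limit of Lemma 2.3.*

*Proof.* A Poisson variable with integer mean $h$ is at most $h$ with probability at least $1/2$ (Teicher, 1955). Hence $E_h(t)\ge e^t/2$ for $t\le h$. Apply (4) with $N\epsilon=\log(2/\delta)$, and then (3). ∎

Apart from the factor $2$ inside the logarithm, this is the usual guarantee for a single model chosen before seeing the data.

## 4 LOWER BOUNDS UNDER CONSTRAINED PL CONDITIONS

The constructions have a combinatorial part and an analytic part.

**Definition 4.1.** *A **mask model of frequency $\epsilon$** consists of a finite set $A$ of size $M$ and client distributions on $\{0,1\}^A$ such that $\frac1K\sum_k\mathcal D_k\{z_a=1\}=\epsilon$ for every $a\in A$. Let $c_a$ count the sampled masks with $z_a=1$. The **isolation event** $\mathcal I_s$ is the event that $c_{a^*}=0$ for one index $a^*$ and $c_a\ge s+1$ for all other indices.*

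**Lemma 4.2.** *For every integer $s\ge0$ the following mask models exist.*

1. *For any $n,K$ and $\epsilon\in(0,1)$, one with identical clients and $\mathbb P(\mathcal I_s)\ge\big[e\,E_s\big(N\epsilon/(1-\epsilon)\big)\big]^{-1}$.*
2. *For $n=1$ and any $K$, one with $\epsilon=1/2$ and $\mathbb P(\mathcal I_s)\ge\frac12(2K)^{-\lfloor s/2\rfloor}$.*
3. *For $n=2$ and any $K$, one with $\epsilon\ge1/2$ and $\mathbb P(\mathcal I_1)\ge1/(8\sqrt K)$.*

These come from random sets, BCH codes and affine planes, respectively. The size $M$ may be exponential in $N$ or larger.

Given a mask model and a target $\mathbf w^\circ\in\{-1,1\}^A$, label the mask $z$ by the coordinatewise product $\mathbf y=z\odot\mathbf w^\circ$, and set
$$\ell(\mathbf w;z,\mathbf y)=\tfrac12\|z\odot\mathbf w-\mathbf y\|^2,\qquad\mathbf w^0=0,\qquad\rho\ge2\sqrt M. \tag{5}$$

**Theorem 4.3.** *The loss (5) is convex and $1$-smooth, and it satisfies Assumption 2.1 with $l=1$. For sufficiently large $\rho$, condition (1) holds for every sample. On $\mathcal I_s$:*

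1. *$r_g\ge s+1$ and $p(S)=\epsilon$.*
2. *Every FedAvg iterate has $\operatorname{err}\ge\epsilon$ and $\Phi\ge\epsilon/2$, whatever the step size, batch size and number of local steps.*
3. *Some interpolant in $\mathbb B$ has $\Phi\ge\Lambda\epsilon/9$.*

*Moreover, for every learner with access to the pooled sample there is a target $\mathbf w^\circ$ such that, with probability at least $\mathbb P(\mathcal I_s)/2$, the event $\mathcal I_s$ holds and the output has $\operatorname{err}\ge\epsilon$ and $\Phi\ge\epsilon/2$.*

We have $E_s(N\epsilon/(1-\epsilon))\le(1-\epsilon)^{-s}E_s(N\epsilon)$, and $(1-\epsilon)^{-s}\le e$ for $\epsilon<1/(s+1)$. In this range the first mask model attains row (a) of (4) within a factor $e^2$.

Taking $s=0$ shows that, for every $\epsilon<1$, the event $\{r_g\ge1,\ p(S)=\epsilon\}$ can have probability at least $1/e$ at any sample size. For identical clients, the threshold $\alpha_g=2l/N$ is therefore exact.

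**Corollary 4.4.** *Let $s\ge1$ and $0<\delta\le e^{-2}$. Let $\epsilon^*$ be the infimum of all $\epsilon$ such that $\mathbb P(r_g>s,\ p(S)>\epsilon)\le\delta$ for every problem with identical clients satisfying Assumption 2.1. Up to universal constant factors,*
$$\epsilon^*\asymp\min\Big\{1,\frac{j\,\delta^{-1/j}}{nK}\Big\},\qquad j=\min\{s,\lceil\log(1/\delta)\rceil\}.$$

**Corollary 4.5.** *Let $\Pi$ be the supremum of $\mathbb P(r_g>s,\ p(S)\ge1/2)$ over all problems satisfying Assumption 2.1. Let $\Pi_{\rm id}$ be the supremum over those with identical clients. For $n=1$ and $h=\lfloor s/2\rfloor$,*
$$\tfrac12(2K)^{-h}\le\Pi\le h!\,(2/K)^h,\qquad\Pi_{\rm id}\le s!\,(2/K)^s.$$
*For $n=2$ and $s=1$, we have $\Pi\ge1/(8\sqrt K)$ and $\Pi_{\rm id}\le1/(K+1)$.*

The proofs of these four statements are in Appendix C.

### 4.1 A BOUNDED NONCONVEX EXAMPLE

In (5), FedAvg merely fails to correct one initial error among many. In the next example the initialization is already nearly optimal, and training itself creates the error.

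**Theorem 4.6.** *Take any mask model of frequency $\epsilon$, and let $N\ge2(s+1)$. There are an initialization and a loss, with locally Lipschitz gradient, such that for $\rho=2$:*

1. *Assumption 2.1 holds with some $l\le3/2$, and $\Lambda\le6$. Some model in $\mathbb B$ has zero test loss.*
2. *Every example has initial loss $(s+1)/(2N)$.*
3. *On $\mathcal I_s$, condition (2) holds and $r_g>s$. For every $T$ and all sufficiently small $\eta$, full-batch FedAvg converges to an interpolant with*
$$\Phi(\mathbf w^\infty)\ge\frac{\epsilon}{2^{15}(s+1)^2}.$$

The proof is in Appendix D. For fixed $s$, the bound $\Phi\le\Lambda p(S)$ is thus attained up to a constant by FedAvg itself. With $\epsilon=1/2$, training raises the test loss from $\mathcal O(1/N)$ to a constant. This happens with probability of order $N^{-s}$ for identical clients, and of order $N^{-\lfloor s/2\rfloor}$ for heterogeneous clients with $n=1$.

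At radius $2$ this example satisfies (2), but not the stronger condition (1). Its gradient Lipschitz constant grows with $M$, so the required step size is small.

## 5 CONSEQUENCES FOR THE SINGLE HIDDEN LAYER NN

Anonymous (n.d.) study $f_{\mathbf w}(\mathbf x)=m^{-1/2}\sum_jv_j\sigma(\mathbf w_j^\top\mathbf x)$ with squared loss, and they approach (1) through a full-rank Jacobian. Full rank at an interpolant places a model on the uninformative side of the threshold.

**Proposition 5.1.** *Consider squared loss for any continuously differentiable scalar model, under Assumption 2.1.*

1. *If the Jacobian of the $N$ residuals has rank $N$ at an interpolant in the interior of $\mathbb B$, then $r_g\le1$ and $r_{\rm loc}\le1$.*
2. *If the clients are identical and the law of the label given the input has no atoms, then $\mathbb P(Z_S\ne\emptyset,\ r_g>1)\le1/(N+1)$.*

*Proof.* In the first case the residual map is a submersion at that interpolant, so some nearby model has exactly one nonzero residual. Apply Lemma 3.1. In the second case every model has $\operatorname{err}=1$, so $p(S)=1$ whenever $Z_S\neq\emptyset$. Apply (4) with $s=1$ and $\epsilon=1$. ∎

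### 5.1 DISCUSSION

- **Relation to the $\mathcal O(1/\sqrt n)$ claim.** The data assumption of Anonymous (n.d.) permits labels that are independent random signs. For those labels every predictor has squared test loss at least $1$, so zero training loss and a vanishing generalization gap cannot both hold. Some further hypothesis is needed, and large redundancy is one that refers only to the training loss.

- **Uniform convergence on the ball cannot give Corollary 3.3.** In (5), take $M=\lceil e^{N/16}\rceil$ independent fair mask coordinates. Binomial tail estimates give $N/4\le\min_ac_a\le2N/5$ with probability tending to one. Then $r_g\ge N/4$. Yet for the minimizing $a$, the point $\mathbf w^\circ+\frac\rho2\mathbf e_a$ has $\Phi-\Phi_S\ge\rho^2/80\ge\Lambda/90$.

- **Standing assumptions hide the tail.** Row (a) with $s=1$ gives $\mathbb E[p(S)\mathbf 1_{r_g>1}]\le\mathbb P(r_g\le1)/N$. If $r_g>1$ is assumed for every sample, then almost surely all interpolants have zero test loss.

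- **Row (b) is sharp for small $\epsilon$.** Give one client the first mask model, with $n$ examples and frequency $K\epsilon$, and give all other clients zero masks. Then $r_{\rm loc}\ge s+1$ on $\mathcal I_s$. This attains (4) within $e^2$ when $\epsilon<1/(K(s+1))$.

## 6 CONCLUSIONS

The number $nK\alpha_g/(2l)$ determines what an observed constrained PL inequality certifies for identically distributed clients. A value of one gives no nontrivial high-probability guarantee. Passing each further integer adds one power to the tail bound, until a logarithmic value gives the rate $\log(1/\delta)/(nK)$.

Heterogeneity at most halves the exponent, and halves it exactly when $n=1$. For $n\ge2$, under the global condition alone, we have not determined the exact exponent between $\lfloor s/2\rfloor$ and $s$.

## REFERENCES

- I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.
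- Anonymous. Generalization of FedAvg under constrained Polyak-Łojasiewicz type conditions: A single hidden layer neural network analysis. Manuscript, n.d.
- R. C. Bose and D. K. Ray-Chaudhuri. On a class of error correcting binary group codes. *Information and Control*, 3, 1960.
- M. C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Mathematical Programming*, 167, 2018.
- M. C. Campi and S. Garatti. Compression, generalization and learning. *JMLR*, 24, 2023.
- Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*, 2018.
- S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.
- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- D. J. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.
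- I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40, 1953.
- R. W. Hamming. Error detecting and error correcting codes. *Bell System Technical Journal*, 29, 1950.
- S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. *ALT*, 2021.
- A. Hocquenghem. Codes correcteurs d'erreurs. *Chiffres*, 2, 1959.
- Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. *ICLR*, 2021.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11, 2010.
- H. Teicher. An inequality on Poisson probabilities. *Annals of Mathematical Statistics*, 26, 1955.
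- A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*, 2013.
- Q. Tong, M. Ikeda, and R. Kawasumi. High-probability guarantees for SGD under β-heavy-tailed gradient noise. arXiv:2609.32195, 2026.
- B. Zhu, S. Li, M. Yi, and Y. Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766, 2024.

## A RELATED WORK

**Generalization under gradient dominance:** The closest result is that of Lei & Ying (2021). Their bounds in expectation already apply once the PL constant exceeds a multiple of the smoothness divided by the sample size, and they already benefit from interpolation. Zhu et al. (2024) reach $\tilde{\mathcal O}(1/N^2)$ under a population PL condition, low noise and further assumptions. Tong et al. (2026) assume the inequality for the population and for every sample. Theorem 3.2 uses only the observed sample, holds for all interpolants simultaneously, and has matching tail lower bounds.

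**Certificates computed from the sample:** The bounds of Hanneke & Kontorovich (2021) and Campi & Garatti (2023) grow with the size of a compression set, while (4) has no such term. Counting exchangeable configurations, as in our proof of row (a), is a standard idea in the scenario approach. The bounds of Campi & Garatti (2018) count individually essential examples under a non-degeneracy assumption, which need not hold here. Lemma 3.1 bounds a quantity akin to the distance to instability used in differential privacy (Dwork & Lei, 2009; Thakurta & Smith, 2013). Row (c) is a product-measure version of the packing argument of Hamming (1950).

**Constructions:** Masked losses with an unobserved coordinate go back to Shalev-Shwartz et al. (2010). Using a maximum to steer gradient descent into that coordinate is an idea of Amir et al. (2021). Our contribution is to combine these devices with exact control of the PL constant and of the failure probability.

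## B PROOF OF THEOREM 3.2

Call a sample *$s$-separated* if every $\mathbf w\in\mathbb B$ misfits either none of its examples or more than $s$ of them. By Lemma 3.1, it suffices to prove the expectation bound with $\mathcal G$ enlarged to the corresponding separation event. Markov's inequality then gives (4).

All events below are measurable. Indeed, the existence of a model in the compact ball that fits certain examples and misfits another is a countable union of conditions, each saying that the minimum over $\mathbb B$ of a continuous function vanishes.

**Row (a).** Let $\mathcal G$ be the event that $S$ is $s$-separated, and write $p=p(S)$. Append $s$ independent examples from the common distribution. Define
$$W=\{\mathbf w\in\mathbb B:\mathbf w\text{ misfits at most }s\text{ of the }N+s\text{ examples}\},\qquad U=\{i\le N+s:z_i\in X(W)\}.$$
By exchangeability, $\mathbb P(U=J)$ depends only on $|J|$.

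On $\mathcal G$ we have $W=Z_S$. A model in $Z_S$ can misfit only appended examples, and any other model misfits more than $s$ original ones. So on $\mathcal G$ the set $U$ contains no original index, and given $S$ it contains each appended index independently with probability $p$. For any set $J$ of $j$ appended indices,
$$\mathbb P(U=J)\ge\mathbb E\big[\mathbf 1_{\mathcal G}\,p^j(1-p)^{s-j}\big].$$
The same bound therefore holds for all $\binom{N+s}j$ sets of size $j$. Summing gives
$$1\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{j=0}^s\binom{N+s}jp^j(1-p)^{s-j}\Big]=\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{j=0}^s\binom{N+j-1}jp^j\Big].$$
To check the polynomial identity, multiply both sums by $(1-p)^N$. Each becomes the probability that Bernoulli$(p)$ trials produce at most $s$ successes before the $N$-th failure. Finally, $\binom{N+j-1}j\ge N^j/j!$.

**Row (b).** Let $\mathcal G_k$ be the event that the sample of client $k$ is $s$-separated. Let $Z_k\supseteq Z_S$ be the set of models in $\mathbb B$ that fit that sample, and put $p'_k=\mathcal D_k(X(Z_k))$. Row (a) and independence across clients give
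$$\mathbb E\prod_k\mathbf 1_{\mathcal G_k}E_s(np'_k)\le1.$$
Comparing monomials shows that $\prod_kE_s(t_k)\ge E_s(\sum_kt_k)$ for $t_k\ge0$. Since $\sum_knp_k'\ge Np(S)$, the claim follows.

**Row (c).** Let $\mathcal G$ again be the event that $S$ is $s$-separated, and let $h=\lfloor s/2\rfloor$. Write $\mathcal D^{(i)}$ for the law of $z_i$ and $p_i=\mathcal D^{(i)}(X(Z_S))$, so that $\sum_ip_i=Np(S)$. For $J\subseteq[N]$ with $|J|\le h$, define:

- $Z_J$, the set of models in $\mathbb B$ that fit all examples outside $J$;
- $p_i^J=\mathcal D^{(i)}(X(Z_J))$;
- $\mathcal A_J$, the event that each model in $\mathbb B\setminus Z_J$ misfits more than $h$ examples outside $J$.

These depend only on the examples outside $J$. Let $\mathcal H_J$ be the event that $\mathcal A_J$ holds and $z_i\in X(Z_J)$ for all $i\in J$.

The events $\mathcal H_J$ are disjoint. On $\mathcal A_J$, the set $Z_J$ equals the set $W$ of models in $\mathbb B$ that misfit at most $h$ examples of $S$. Hence on $\mathcal H_J$ we have $J=\{i:z_i\in X(W)\}$, which is determined by $S$.

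On $\mathcal G$, a model outside $Z_S$ misfits at least $s+1-h>h$ examples outside $J$. So $\mathcal A_J$ holds, $Z_J=Z_S$, and $z_i\notin X(Z_J)$ for every $i\in J$. Conditioning on the examples outside $J$, with the convention $0\cdot\infty=0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{i\in J}\sum_{\nu\ge1}p_i^\nu\Big]\le\mathbb E\Big[\mathbf 1_{\mathcal A_J}\prod_{i\in J}(1-p_i^J)\sum_{\nu\ge1}(p_i^J)^\nu\Big]\le\mathbb E\Big[\mathbf 1_{\mathcal A_J}\prod_{i\in J}p_i^J\Big]=\mathbb P(\mathcal H_J).$$
Sum over $J$. The right side sums to at most $1$. On the left, every monomial in $p_1,\dots,p_N$ of degree at most $h$ appears with coefficient $1$. Its coefficient in $E_h(\sum_ip_i)$ is at most $1$, which proves the claim. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 PROOF OF LEMMA 4.2

**Random sets.** Let the mask coordinates be independent Bernoulli$(\epsilon)$ variables. Put $q=\mathbb P(\operatorname{Bin}(N,\epsilon)\le s)$ and $M=\lfloor1/q\rfloor$. The counts $c_a$ are independent, so
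$$\mathbb P(\mathcal I_s)=M(1-\epsilon)^N(1-q)^{M-1}.$$
The function $x\mapsto Mx(1-x)^{M-1}$ increases on $[0,1/M]$, and $1/(M+1)<q\le1/M$. Hence $Mq(1-q)^{M-1}\ge(M/(M+1))^M\ge1/e$. It remains to note that
$$\frac q{(1-\epsilon)^N}=\sum_{j\le s}\binom Nj\Big(\frac\epsilon{1-\epsilon}\Big)^j\le E_s\Big(\frac{N\epsilon}{1-\epsilon}\Big).$$

**BCH codes** (Hocquenghem, 1959; Bose & Ray-Chaudhuri, 1960). Let $h=\lfloor s/2\rfloor$. Choose distinct nonzero $x_1,\dots,x_K$ in a field of size $2^\nu\in(K,2K]$. Let $A$ consist of all $a\in\{0,1\}^K$ satisfying, in this field,
$$\sum_ka_k=0,\qquad\sum_ka_kx_k^{2j-1}=0\quad(1\le j\le h).$$
These are at most $1+\nu h$ binary linear constraints, so $|A|/2^K\ge\frac12(2K)^{-h}$. Squaring shows that $\sum_ka_kx_k^j=0$ for all $0\le j\le2h$. By the Vandermonde determinant, distinct words of $A$ differ in at least $2h+2\ge s+1$ places.

Client $k$ draws a fair bit $\omega_k$ and uses the mask $z_a=\mathbf 1\{a_k\ne\omega_k\}$. The frequency is $1/2$, and $c_a$ is the Hamming distance from $a$ to $\omega$. Thus $\mathcal I_s$ holds whenever $\omega\in A$.

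**Affine planes.** Choose a prime $Q\in[\sqrt{2K},2\sqrt{2K}]$. Label the $Q+1$ directions of lines in $\mathbb F_Q^2$ by the residues modulo $Q+1$. Let $A$ be the set of tuples of lines $(L_1,\dots,L_K)$ whose direction labels sum to zero.

Each example of client $k$ comes from a uniform point $x\in\mathbb F_Q^2$ and has mask $z_a=\mathbf 1\{x\notin L_k\}$. The frequency is $1-1/Q\ge1/2$. With probability
$$\frac{(1-Q^{-2})^K}{Q+1}\ge\frac1{8\sqrt K},$$
every client draws two distinct points and the joining lines form a tuple $a^*\in A$. Then $c_{a^*}=0$.

A tuple that differs from $a^*$ in two or more lines misses at least two sampled points. A tuple of $A$ that differs in exactly one line replaces it by a parallel line, which misses both points of that client. Hence $\mathcal I_1$ holds. ∎

### C.2 PROOF OF THEOREM 4.3

The loss equals $\frac12\sum_az_a(w_a-w_a^\circ)^2$, so it is convex and $1$-smooth, with $\|\nabla\ell\|^2=2\ell$. Moreover,
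$$\Phi_S(\mathbf w)=\frac1{2N}\sum_ac_a(w_a-w_a^\circ)^2,\qquad\Phi(\mathbf w)=\frac\epsilon2\|\mathbf w-\mathbf w^\circ\|^2.$$
It follows that $r_g\ge\min\{c_a:c_a>0\}$. For every sample, $\alpha_g\ge2/N$, $\alpha_k\ge2/n$ and $\Phi_{S,k}(0)\le M/2$. So (1) holds for all large $\rho$.

On $\mathcal I_s$ we have $r_g\ge s+1$ and $Z_S=\mathbb B\cap(\mathbf w^\circ+\mathbb R\mathbf e_{a^*})$. Thus $X(Z_S)$ consists of the examples with $z_{a^*}=1$, and $p(S)=\epsilon$.

Any model with $|w_{a^*}-w^\circ_{a^*}|\ge1$ has $\operatorname{err}\ge\epsilon$ and $\Phi\ge\epsilon/2$. No training gradient has a component along $\mathbf e_{a^*}$, so FedAvg keeps $w_{a^*}=0$, which proves the second claim. The interpolant $\mathbf w^\circ+\frac\rho2\mathbf e_{a^*}$ has test loss $\epsilon\rho^2/8$, while $\Lambda\le\frac12(3\rho/2)^2$. This proves the third.

For a general learner, draw $\mathbf w^\circ$ uniformly and independently of the masks. On $\mathcal I_s$, the sign $w^\circ_{a^*}$ remains uniform given the data and the learner's randomness. The output therefore satisfies $|w_{a^*}-w^\circ_{a^*}|\ge1$ with conditional probability at least $1/2$. Averaging over $\mathbf w^\circ$ yields a fixed target with the stated property. ∎

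### C.3 PROOFS OF COROLLARIES 4.4 AND 4.5

Let $t(\delta)>0$ solve $E_s(t)=1/\delta$. By (4), $\epsilon^*\le\min\{1,t(\delta)/N\}$, and $t(\delta)\le(j!/\delta)^{1/j}\le j\delta^{-1/j}$.

For the lower bound put $t=t(e\delta)$. If $\epsilon<t/(N+t)$, the first mask model has $\mathbb P(\mathcal I_s)>\delta$. Theorem 4.3 then gives $\epsilon^*\ge t/(N+t)\ge\frac12\min\{1,t/N\}$. Since $E_s(t)\le e^t$,
$$t\ge\log(1/\delta)-1\ge\tfrac12\log(1/\delta).$$
If $s\ge\log(1/\delta)-1$, then $j\delta^{-1/j}=\mathcal O(\log(1/\delta))$, and we are done. Otherwise $j=s<t$. Then $E_s(t)\le(et/s)^s$, which gives $t\ge e^{-2}s\,\delta^{-1/s}$. This proves Corollary 4.4.

In Corollary 4.5, the upper bounds follow from rows (c) and (a) of (4) with $\epsilon=1/2$. The lower bounds follow from Theorem 4.3 with the second and third mask models. ∎

## D PROOF OF THEOREM 4.6

Let $\mathbf w=(x,\mathbf u)\in\mathbb R\times\mathbb R^A$ and $\mathbf w^0=(1,0)$. Set
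$$\beta=\frac1{2s+2},\qquad\theta=\frac{s+1}N\le\frac12,\qquad\lambda=\frac{200M\log(2M)}\beta.$$
Define
$$\mu(\mathbf u)=\frac1\lambda\log\Big(\frac1M\sum_ae^{\lambda u_a}\Big),\qquad g=(x-\beta\mu(\mathbf u))_+,\qquad\ell(\mathbf w;z)=\frac12\|z\odot\mathbf u\|^2+\frac\theta2g^2.$$
The vector $\pi=\nabla\mu$ is a probability vector, so $\|\pi\|\le1$. The gradient
$$\nabla\ell=(\theta g,\ z\odot\mathbf u-\beta\theta g\,\pi)$$
is locally Lipschitz. The initial loss is $\theta/2$, and the origin has zero loss on every example. On $\mathbb B$ we have $|\mu(\mathbf u)|\le\|\mathbf u\|\le2$ and $g\le4$, so $\Lambda\le6$.

**Samplewise smoothness.** By Young's inequality and $\theta\le1/2$,
$$\|\nabla\ell\|^2\le(1+\beta)\|z\odot\mathbf u\|^2+(1+\beta+\beta^2)\theta^2g^2\le2(1+\beta)\ell.$$
We take $l=1+\beta$.

**The PL constant.** Work on $\mathcal I_s$, and let $C=\operatorname{diag}(c_a/N)$. Its nonzero entries are at least $\theta$. Using $\|\mathbf a-\mathbf b\|^2\ge(1-\beta)\|\mathbf a\|^2-(\beta^{-1}-1)\|\mathbf b\|^2$,
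$$\|\nabla\Phi_S\|^2=\theta^2g^2+\|C\mathbf u-\beta\theta g\pi\|^2\ge(1-\beta)\big(\|C\mathbf u\|^2+\theta^2g^2\big)\ge2(1-\beta)\theta\,\Phi_S.$$
Hence $r_g\ge(s+1)(1-\beta)/(1+\beta)>s$. Also $4\Phi_S(\mathbf w^0)=2\theta<4\theta\le\rho^2\alpha_g$, which is (2).

**The gradient flow.** In the time variable $\tau=\theta t$, the flow is
$$x'=-g,\qquad u_a'=\beta g\pi_a-\gamma_au_a,\qquad\gamma_a=\frac{c_a}{s+1}.$$
Here $\gamma_{a^*}=0$ and all other $\gamma_a\ge1$. Since $u_a'\ge-\gamma_au_a$, every $u_a$ stays nonnegative. Therefore
$$(x-\beta\mu)'=-g-\beta^2g\|\pi\|^2+\beta\sum_a\pi_a\gamma_au_a\ge-2g,$$
and so $g\ge e^{-2\tau}\ge1/8$ on $[0,1]$.

For $a\ne a^*$, put $\Delta_a=u_{a^*}-u_a$. Then
$$\Delta_a'=\beta g\,\pi_{a^*}(1-e^{-\lambda\Delta_a})+\gamma_au_a.$$
The first term is $\Delta_a$ times a continuous nonnegative function, and the second is nonnegative. Thus $\Delta_a\ge0$. It follows that $\pi_{a^*}\ge1/M$, and hence $u_{a^*}(\tau)\ge\beta\tau/(8M)$ on $[0,1]$.

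We also have $\Delta_a'\ge u_a=u_{a^*}-\Delta_a$. For $\tau\in[1/2,1]$ this gives
$$\Delta_a(\tau)\ge\int_0^\tau e^{v-\tau}\frac{\beta v}{8M}\,dv\ge\frac{\beta\tau^2}{16eM}\ge\frac\beta{200M}.$$
By the choice of $\lambda$, on this interval $\pi_a\le\pi_{a^*}/(2M)$ for all $a\neq a^*$, so $\pi_{a^*}\ge1/2$. Integrating $u_{a^*}'=\beta g\pi_{a^*}$ over $[1/2,1]$ yields $u_{a^*}(1)\ge\beta/32$.

**FedAvg.** By Lemma 2.3, for small $\eta$ FedAvg converges to an interpolant, and at some round it has $u_{a^*}\ge\beta/64$. There are finitely many samples, so one threshold for $\eta$ serves them all.

On every training example, $\partial\ell/\partial u_{a^*}=-\beta\theta g\pi_{a^*}\le0$. The coordinate $u_{a^*}$ therefore never decreases from one round to the next, and
$$\Phi(\mathbf w^\infty)\ge\frac\epsilon2\Big(\frac\beta{64}\Big)^2=\frac\epsilon{2^{15}(s+1)^2}.\qquad∎$$

## E PROOF OF LEMMA 2.3

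Write $f=\Phi_S$ and $\gamma=\eta T$, and let $L$ be a common Lipschitz constant of the local gradients on $\mathbb B$. If $f$ vanishes at a server iterate, all local gradients vanish there and the algorithm stops moving. So assume $f>0$. By (2), $\rho_0=2\sqrt{f(\mathbf w^0)/\alpha_g}<\rho$. Fix $\rho_1\in(\rho_0,\rho)$.

For small $\gamma$, a round started at $\mathbf w\in\mathbb B[\mathbf w^0,\rho_1]$ stays in $\mathbb B$. Put $g_k=\|\nabla\Phi_{S,k}(\mathbf w)\|$. During the round, the gradients of client $k$ have norm at most $(1+\eta L)^Tg_k\le2g_k$. They therefore differ from $\nabla\Phi_{S,k}(\mathbf w)$ by at most $2\gamma Lg_k$. By Assumption 2.1, the next server iterate is
$$\mathbf w^+=\mathbf w-\gamma(\nabla f(\mathbf w)+\xi),\qquad\|\xi\|\le2\gamma L\sqrt{2lf(\mathbf w)}\le2\gamma L\sqrt{2l/\alpha_g}\,\|\nabla f(\mathbf w)\|. \tag{6}$$
Smoothness gives $f(\mathbf w)-f(\mathbf w^+)\ge\gamma(1-\mathcal O(\gamma))\|\nabla f(\mathbf w)\|^2$, with a constant independent of $\mathbf w$. For small $\gamma$ it follows that
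$$f(\mathbf w^+)\le\Big(1-\frac{\gamma\alpha_g}2\Big)f(\mathbf w),\qquad\|\mathbf w^+-\mathbf w\|\le\frac{2+\mathcal O(\gamma)}{\sqrt{\alpha_g}}\Big(\sqrt{f(\mathbf w)}-\sqrt{f(\mathbf w^+)}\Big).$$

The second inequality telescopes to a total path length of at most $(1+\mathcal O(\gamma))\rho_0\le\rho_1$. By induction, all server iterates stay in $\mathbb B[\mathbf w^0,\rho_1]$. The two inequalities together give linear convergence to a zero of $f$. Finally, (6) is an Euler scheme with local error $\mathcal O(\gamma^2)$ for a Lipschitz vector field, so Grönwall's inequality gives convergence to the gradient flow on bounded time intervals. ∎
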